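\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The Non-Regular CEO Problem: Exact Asymptotics for Channels with Separated Power-Law Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the CEO problem with an unlimited number of agents, a source on $(0,1)$, and $r$th power distortion. The support of the observations moves with the source. At distance $d$ from a moving edge of the support, the observation density behaves like $d^{\gamma-1}$ with $0<\gamma<2$; the case $\gamma=1$ is a jump. Under regularity assumptions, the least distortion at sum rate $R$ has order $(\log R/R)^{r/\gamma}$. If only one edge moves, or the two edges have disjoint ranges, we prove that the normalized distortion converges and identify the limit through a design problem for Poisson processes. For nested supports the limit is an explicit integral times a constant depending only on $\gamma$ and $r$. For jumps and squared error we prove that this constant is one. These results sharpen, and correct, the $1/R^2$ law of Vempaty and Varshney (2015). The direct part uses selective reporting and modulo quantization. The converse shows that no code does asymptotically better than a selection of raw observations, each charged $\log R/\max(1,\gamma)$ nats.
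\end{abstract}

\begin{IEEEkeywords}
multiterminal source coding, non-regular estimation, Poisson approximation, Hellinger distance
\end{IEEEkeywords}

\section{Introduction}
Suppose a chief executive officer (CEO) must judge a long list of projects, and her subordinates err in a particular way: their assessments are noisy, but never cross a limit set by the true value. The most extreme assessment then reveals much more than the average one. The subordinates may not confer, so none of them knows whether his own assessment is the extreme one. If the CEO can absorb only $R$ nats per project, what should they tell her, and how accurate can she be?

Berger, Zhang, and Viswanathan posed the CEO problem for discrete sources and found that the error probability decays exponentially in $R$ \cite{BZV}; see \cite{SLK} for a recent refinement. Viswanathan and Berger found the $1/R$ decay of the quadratic Gaussian problem \cite{VB}. Its sum rate was determined by Oohama \cite{O98}, and its rate region by Oohama \cite{O05} and by Prabhakaran, Tse, and Ramchandran \cite{PTR}. Eswaran and Gastpar treated non-Gaussian sources in Gaussian noise \cite{EG}.

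The closest work is that of Vempaty and Varshney \cite{VV}, who introduced the non-regular problem, in which the observations have bounded support. They bounded $\lim R^2D(R)$ from above and below, and concluded that the mean squared error $D(R)$ has order $1/R^2$. Seo and Varshney stated the corresponding order $R^{-r}$ for $r$th power distortion \cite{SV}. Both bounds in \cite{VV} involve a minimum of $I(Y;U|X)$ over test channels. The test channels exhibited there add discrete noise to a continuous observation, so they have $I(Y;U|X)=\infty$. The infimum in the lower bound is zero, since $U$ can be erased with probability close to one. Those bounds therefore determine neither the order nor the constant.

Here we determine both. Suppose that the observation density behaves like the power $\gamma-1$ of the distance to each moving edge of its support, where $0<\gamma<2$, and satisfies the regularity conditions of Property~\ref{prop}. If one edge moves, or two edges move over disjoint ranges, we prove that
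\[
D(R)\sim\beta\left(\frac{\log R}{\max(1,\gamma)\,R}\right)^{r/\gamma}
\]
and give a formula for $\beta$. If the ranges overlap, we determine the asymptotics within a factor $2^{r/\gamma}$. The formula is variational in general, and we solve it in closed form for nested supports with $\gamma=1$ and $r=2$. For squared error, $R^2D(R)$ tends to infinity when $\gamma=1$, and to zero in the Clayton copula example of \cite{VV}.

Several ingredients come from earlier work. The genie-aided reduction to one source letter is that of \cite{VB,VV}. Poisson limits for densities with jumps and singularities are classical \cite{IH}, as are localization by a preliminary estimate and the comparison of experiments by simulation \cite{LeCam}. Modulo quantization is a scalar form of binning \cite{ZSE}. Inequalities that bound Hellinger distance or Fisher information by mutual information appear in distributed estimation \cite{BGMNW,BO}. The main new step is a decomposition of an arbitrary test channel into a part that is expensive in rate and a part that is asymptotically uninformative.

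Sec.~\ref{sec:prob} gives the model, the results, and examples. Secs.~\ref{sec:direct} and~\ref{sec:converse} contain the direct part and the converse. Sec.~\ref{sec:const} evaluates the constant, and Sec.~\ref{sec:disc} discusses what remains open. Supporting estimates are in the Appendix.

\section{Problem Description and Main Result}
\label{sec:prob}
The source letters $X(1),X(2),\ldots$ are i.i.d.\ with density $f$ on $(0,1)$. Given $X(k)=x$, agent $i\in\{1,\ldots,L\}$ observes $Y_i(k)$ with density $W_x$, independently across agents and times. The marginal density of an observation is $f_Y$. Each agent maps $n$ observations to a message $U_i$ in a finite set $\mathcal U_i$, and the CEO forms estimates $\hat X(1),\ldots,\hat X(n)$ from the messages. For a fixed $r>0$, the sum rate and distortion are
\[
\frac1n\sum_{i=1}^L\log|\mathcal U_i|
\qquad\text{and}\qquad
\frac1n\sum_{k=1}^nE|\hat X(k)-X(k)|^r .
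\]
Logarithms are natural. Let $D(R)$ be the infimum of the distortion over all $L$, $n$, and codes of sum rate at most $R$. For $r=2$ this is the function studied in \cite{VV}.

We assume that $W_x$ is supported on a bounded interval $I_x=[a(x),b(x)]$ with $a(x)<b(x)$. Each of the \emph{edges} $a,b$ is either constant or \emph{moving}, meaning continuously differentiable on $(0,1)$ with nowhere vanishing derivative. Let $\cM$ be the set of moving edges. For $e\in\cM$ put $V_e=e^{-1}(Y)$, where $e^{-1}$ is extended monotonically by the values $0$ and $1$. The variable $V_e$ always lies on the same side of $X$. Let $\sigma_e\in\{\pm1\}$ be the sign for which $\sigma_e(V_e-X)\ge0$.

\begin{property}
\label{prop}
The set $\cM$ is nonempty, and the following hold for some $\gamma\in(0,2)$.
\begin{enumerate}
\item[(a)] On its support, $W_x(y)=w(x,y)\prod_{e\in\cM}|y-e(x)|^{\gamma-1}$, where $w$ is positive and locally Lipschitz on $\{(x,y):0<x<1,\ y\in I_x\}$.
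\item[(b)] The density $f$ is continuous and positive on $(0,1)$. The density $f_Y$ is finite and continuous on the range of each moving edge.
\item[(c)] For some $e\in\cM$ and $c_0>0$, $\Pr\{|V_e-x|\le s\mid X=x\}\ge c_0s^\gamma$ for all $x,s\in(0,1)$.
\end{enumerate}
\end{property}

The edges are \emph{separated} if only one moves, or if the ranges of $a$ and $b$ on $(0,1)$ are disjoint. The supports are \emph{nested} if only one edge moves, or if $a'b'<0$. Nested supports have separated edges. Throughout,
\[
\gamma_*=\min(\gamma,1),\qquad \theta=\frac{\gamma}{\gamma+r},\qquad
N(R)=\frac{\max(1,\gamma)R}{\log R},\qquad \psi(u)=u^{\gamma-1}\mathbf 1\{u>0\}.
\]
By (a), there is a continuous positive function $\kappa_e$ such that
\begin{equation}
\label{eq:local}
W_x(e(v))\,|e'(v)|=(1+o(1))\,\kappa_e(x)\,\psi(\sigma_e(v-x))\qquad\text{as }v-x\to0,
\end{equation}
uniformly for $x$ in compact subsets of $(0,1)$. The \emph{price} of the edge $e$ at $x$ is
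\[
c_e(x)=\frac{f_Y(e(x))\,|e'(x)|}{\kappa_e(x)} .
\]
It compares how often an observation falls near $e(x)$ with the amplitude of the edge there.

The limit is expressed through the following design problem. Divide $[0,mA]$ into $m$ \emph{cells} of length $A$. A \emph{design} is a family $\lambda=(\lambda_e)_{e\in\cM}$ of bounded nonnegative measurable functions on $[0,mA]$, with averages $\bar\lambda_e$. Under a parameter $t\in[0,mA]$, one observes independent Poisson processes on $[0,mA]$ with intensities
\begin{equation}
\label{eq:model}
s\mapsto\lambda_e(s)\,\psi(\sigma_e(s-t)),\qquad e\in\cM .
\end{equation}
For a cell $J$, let $\rho(\lambda;J)=\inf_{\hat t}\int_JE_t|\hat t-t|^r\,dt$, and put $\bar\rho(\lambda)=(mA)^{-1}\sum_J\rho(\lambda;J)$. For positive numbers $f$ and $c=(c_e)$, define
\begin{equation}
\label{eq:Phi}
\Phi_A(f,c)=\inf_{m,\lambda}\Big\{\theta f\bar\rho(\lambda)+(1-\theta)\sum_{e\in\cM}c_e\bar\lambda_e\Big\},
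\qquad \Phi(f,c)=\sup_{A>0}\Phi_A(f,c).
\end{equation}
The function $\Phi$ depends only on $\gamma$, $r$, and the signs $\sigma_e$. For a single edge the sign is immaterial, by reflection, and we set $C_{\gamma,r}=\Phi(1,1)^{1/\theta}$. Proposition~\ref{prop:Phi} in the Appendix shows that $0<C_{\gamma,r}<\infty$.

\begin{theorem}
\label{thm:main}
Assume Property~\ref{prop}, and let
\[
\beta=\left(\int_0^1\Phi\big(f(x),c(x)\big)\,dx\right)^{1/\theta}.
\]
Then $0<\beta<\infty$. If the edges are separated,
\[
\lim_{R\to\infty}N(R)^{r/\gamma}D(R)=\beta .
\]
Otherwise, the lower and upper limits of $N(R)^{r/\gamma}D(R)$ lie in $[2^{-r/\gamma}\beta,\beta]$.
\end{theorem}

\begin{theorem}
\label{thm:const}
Assume Property~\ref{prop}, and let
\[
\beta_0=\left(\int_0^1f(x)^\theta\Big(\min_{e\in\cM}c_e(x)\Big)^{1-\theta}dx\right)^{1/\theta}.
\]
\begin{enumerate}
\item[(i)] If the supports are nested, then $\beta=C_{\gamma,r}\beta_0$.
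\item[(ii)] $C_{1,2}=1$. Hence, for nested supports with $\gamma=1$ and $r=2$,
\[
\lim_{R\to\infty}\frac{R^2D(R)}{(\log R)^2}=\left(\int_0^1f(x)^{1/3}\min_{e\in\cM}c_e(x)^{2/3}\,dx\right)^3 .
\]
\item[(iii)] If $\gamma=1$ and $r=2$ but the supports are not nested, then $\beta_0/2\le\beta\le\beta_0$.
\end{enumerate}
\end{theorem}

Part (i) has the form of Zador's formula in quantization theory \cite{Zador}: a universal constant multiplies an explicit functional of the model.

\subsection{Examples of Channels Satisfying Property~\ref{prop}}
In each example $X$ is uniform on $(0,1)$ and $r=2$.

\begin{example}
Let $Y$ be uniform on $[0,X]$. Then $\gamma=1$, $\kappa_b(x)=1/x$, and $c_b(x)=x\log(1/x)$. Condition (c) holds with $c_0=1$. Therefore
\[
\lim_{R\to\infty}\frac{R^2D(R)}{(\log R)^2}=(3/5)^5\,\Gamma(5/3)^3\approx0.0572 .
\]
\end{example}

\begin{example}
The Clayton copula channel of \cite{VV} is
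\[
W_x(y)=(1-\alpha)(xy)^{\alpha-1}(x^\alpha+y^\alpha-1)^{1/\alpha-2},\qquad (1-x^\alpha)^{1/\alpha}\le y\le1 .
\]
Take $1/3<\alpha<1$, which includes the range $1/2<\alpha<1$ used there. One edge moves, $f_Y=1$, and $\gamma=1/\alpha-1$. For $0\le v\le x$ we have $\Pr\{V_a\ge v\mid X=x\}=(1-(v/x)^\alpha)^\gamma$. This gives (c) with $c_0=\alpha^\gamma$, and also
\[
\kappa_a(x)=\gamma(\alpha/x)^\gamma,\qquad c_a(x)=\frac1\gamma\left(\frac{x^{1-\alpha}-x}{\alpha}\right)^\gamma .
\]
Thus $D(R)\sim C_{\gamma,2}\,\beta_0\,N(R)^{-2\alpha/(1-\alpha)}$, which is $o(R^{-2})$ when $\alpha>1/2$. At $\alpha=1/2$, the limit of $R^2D(R)/(\log R)^2$ is $32\,\mathrm B(8/3,5/3)^3\approx0.101$, where $\mathrm B$ is the beta function.
\end{example}

\begin{example}
\label{ex:add}
Let $Y$ be uniform on $[X,X+1]$. The edges are separated, but the supports are not nested. Here $c_a(x)=x$, $c_b(x)=1-x$, and $\beta_0=27/500$. So $R^2D(R)/(\log R)^2$ converges, and its limit lies in $[27/1000,\,27/500]$.
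\end{example}

\subsection{Conventions}
For finite measures write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts \cite{LeCam}. For probability measures, total variation is at most $H$, and $H^2$ is subadditive over products. For two Poisson processes, $H^2$ is at most its value for the intensities, and total variation is at most the $L^1$ distance between the intensities. A process having one point with probability $\pi$, and none otherwise, is within $\pi^2$ in total variation of the Poisson process with the same intensity.

The resolution is denoted by $h$, and $\ell=\log(1/h)$. Asymptotic notation refers to $h\to0$ with all other parameters fixed. The letter $C$ denotes positive constants that do not depend on $h$.

\section{Direct Coding Theorem}
\label{sec:direct}
A small group of agents locates $X$ to within $O(h)$. Each remaining agent reports a finely quantized observation, with a probability that depends on its value. Near the edges these reports reproduce the experiment \eqref{eq:model}. Fix $\epsilon\in(0,1)$.

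\subsection{A preliminary estimate}
Let $e$ be the edge in Property~\ref{prop}(c), and let $\lceil\epsilon h^{-\gamma}\rceil$ agents send $\lfloor V_e/h\rfloor$. This takes rate $(\epsilon+o(1))h^{-\gamma}\ell$. Let $\tilde X$ be $h$ times the smallest index if $\sigma_e=1$, and $h$ times the largest otherwise. The error $\Xi=|\tilde X-X|/h$ satisfies
\begin{equation}
\label{eq:pilot}
\Pr\{\Xi>s+1\}\le\exp(-c_0\epsilon s^\gamma),\qquad s>0 .
\end{equation}
This estimate alone shows that $N(R)^{r/\gamma}D(R)$ is bounded as $R\to\infty$.

Using \eqref{eq:pilot}, choose $A_1$ such that $2^rE[\Xi^r;\Xi>A_1]\le\epsilon$ for all $h$. Then choose $A$ and a compact interval $K\subset(0,1)$ such that
\begin{equation}
\label{eq:choice}
(2A_1)^r\big(\Pr\{X\notin K\}+2A_1/A\big)\le\epsilon .
\end{equation}

\subsection{Selection and quantization}
Partition $K$ into finitely many intervals $K_j$. Take them so short that $f$ and each $c_e$ vary by a factor at most $1+\epsilon$ on $K_j$, and that $a(K_j)$ and $b(K_j)$ are at positive distance. For each $j$ choose a design $\lambda^j$, with $m_j$ cells, that is within $\epsilon$ of the infimum $\Phi_A(f(x),c(x))$ at some $x\in K_j$.

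Tile $K_j$, apart from a remainder of length $O(h)$, by \emph{blocks} of length $m_jAh$. Each block consists of $m_j$ cells of length $Ah$. For a block $B\subset K_j$ with left endpoint $x_B$, set
\[
p_{j,e}\big(e(x_B+hs)\big)=h^{-\gamma}\lambda^j_e(s)/\kappa_e(x_B),\qquad 0\le s<m_jA,
\]
and let $p_{j,e}$ vanish elsewhere. Choose an integer $L_1=O(h^{-\gamma})$ that bounds all these functions. Assign a separate group of $L_1$ agents to each pair $(j,e)$. On observing $Y$, a member of this group reports with probability $p_{j,e}(Y)/L_1$, and otherwise emits a null symbol. A report is the label
\[
\lfloor V_e/\zeta\rfloor \bmod M,\qquad\text{where }\ \zeta=h/\ell,\quad M=\lceil h^{-\gamma_*}\ell^2\rceil .
\]
For $\gamma\ge1$ the reduction modulo $M$ has no effect. For $\gamma<1$ it lowers the cost of a report from about $\ell$ nats to about $\gamma\ell$.

\subsection{Analysis of code rate}
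The symbols of each agent are i.i.d.\ in time. Their entropy is at most $\log2+\Pr\{\text{report}\}\log M$. The terms $\log2$ sum to $O(h^{-\gamma})$. Moreover, $\log M\sim\gamma_*\ell$, and by Riemann sums
\[
h^\gamma\int p_{j,e}f_Y\,dy\longrightarrow\bar\lambda_e^j\int_{K_j}c_e\,dx .
\]
For small $h$, the sum of the entropies of all agents is therefore less than
\begin{equation}
\label{eq:rate}
\nu_0\,\gamma_*h^{-\gamma}\ell,\qquad\text{where }\ \nu_0=\sum_{j,e}\bar\lambda^j_e\int_{K_j}c_e\,dx+\frac{2\epsilon}{\gamma_*}.
\end{equation}
At this sum rate, fixed-rate block codes deliver all symbols with error probability tending to zero as $n\to\infty$. The loss is bounded, so these errors are negligible. The randomization, here and below, is removed by fixing a realization whose distortion is at most the average.

\subsection{Estimation scheme}
Consider a block $B\subset K_j$. Let $B^+$ be the union of the quantizer bins that meet $B$. For small $h$ these bins have distinct labels. For each report of group $(j,e)$ that carries one of these labels, draw a uniform point in the corresponding bin. Keep the points that lie in $B$, and rescale them by $v=x_B+hs$.

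We claim that, given $X=x=x_B+ht\in B$, the resulting point processes are within $o(1)$ in total variation of \eqref{eq:model} with design $\lambda^j$, uniformly in $B$ and $t$. Three errors must be controlled.

First, when $\gamma<1$, a matching label may come from a translate of $B^+$ by a nonzero multiple of $\Pi=M\zeta\ge h^{1-\gamma}\ell$. For $v\in K_j$ we have $W_x(e(v))\le C|v-x|^{\gamma-1}$. The expected number of such reports is thus at most
\[
Ch^{-\gamma}\,h\sum_{1\le i\le2/\Pi}(i\Pi)^{\gamma-1}\le Ch^{1-\gamma}/\Pi\le C/\ell .
\]
Second, the expected number of reports from $B^+\setminus B$ is $O(\ell^{-\gamma_*})$.

Third, each agent reports from $B$ with probability $O(h^\gamma)$. These reports are therefore within $O(L_1h^{2\gamma})=o(1)$ of a Poisson process. By \eqref{eq:local}, its rescaled intensity is $(1+o(1))\lambda^j_e(s)\psi(\sigma_e(s-t))$. Quantizing and redrawing averages this intensity over bins of width $1/\ell$. As $t$ ranges over $[0,m_jA]$, the functions \eqref{eq:model} form a compact subset of $L^1$. The averaging thus changes them by $o(1)$ in $L^1$, uniformly. This proves the claim.

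For each cell $J$ of each design, fix an estimator with values in $J$ whose integrated risk is at most $\rho(\lambda^j;J)+\epsilon A$. The CEO finds the cell containing $\tilde X$, applies its estimator to the points of its block, and undoes the rescaling. She then projects the result onto $[\tilde X-A_1h,\tilde X+A_1h]$ to obtain $\hat X$. If $\tilde X$ is in no cell, she takes $\hat X=\tilde X$.

Let $X^*$ be the estimate, before projection, computed from the cell that actually contains $X$. Its rescaled loss is at most $A^r$, so the claim gives
\[
\limsup_{h\to0}h^{-r}E\big[|X^*-X|^r;\ X\text{ is in a cell}\big]\le\sum_j\bar\rho(\lambda^j)\int_{K_j}f\,dx+\epsilon .
\]
Suppose that $\Xi\le A_1$ and that $X$ is in a cell, more than $A_1h$ from its endpoints. Then the CEO uses the correct cell, and $|\hat X-X|\le|X^*-X|$. In every case $|\hat X-X|\le(\Xi+A_1)h$. The choice of $A_1$ and \eqref{eq:choice} now yield
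\[
\limsup_{h\to0}h^{-r}E|\hat X-X|^r\le d_0:=\sum_j\bar\rho(\lambda^j)\int_{K_j}f\,dx+3\epsilon .
\]
By the choice of the designs, and since $\Phi_A\le\Phi$,
\[
\theta d_0+(1-\theta)\nu_0\le(1+\epsilon)^2\beta^\theta+\epsilon(5+2/\gamma_*).
\]
Given a large $R$, choose a small $h$ for which the rate \eqref{eq:rate} equals $R$. Then $\ell\sim\gamma^{-1}\log R$ and $h^\gamma N(R)\to\nu_0$. The weighted inequality of arithmetic and geometric means gives
\[
\limsup_{R\to\infty}N(R)^{r/\gamma}D(R)\le d_0\nu_0^{r/\gamma}\le\big(\theta d_0+(1-\theta)\nu_0\big)^{1/\theta}.
\]
Letting $\epsilon\to0$ proves the upper bound in Theorem~\ref{thm:main}.

\section{Converse Coding Theorem}
\label{sec:converse}
Fix $A>0$, $T\ge1$, and $\epsilon\in(0,1)$. Fix compact intervals $K_1,K\subset(0,1)$ with $K_1$ in the interior of $K$. Put
\[
\cY=\bigcup_{x\in K}I_x,\qquad \cY_1=\bigcup_{x\in K_1}I_x,\qquad
\tilde f(y)=\int_Kf(x)\min(W_x(y),T)\,dx .
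\]
The function $\tilde f$ is continuous and positive on the compact interval $\cY_1$. Let $\tilde c_e$ be the price computed with $\tilde f$ in place of $f_Y$.

For a bounded measurable $q\ge0$, write $Wq(x)=\int W_xq\,dy$, and let $\mu(q)$ be the average of $q$ over $\cY$ with respect to Lebesgue measure. Define
\[
\cE(q)=\iint f(x)W_x(y)\,\phi\big(q(y),Wq(x)\big)\,dy\,dx,\qquad \phi(s,t)=s\log(s/t)-s+t\ge0 .
\]
A test channel with finite output alphabet and $q_u(y)=\Pr\{U=u\mid Y=y\}$ has $I(Y;U|X)=\sum_u\cE(q_u)$.

We cut each $q_u$ at $\tau$ times its average, where $\tau=h^{-(1-\epsilon)\gamma_*}$. The first lemma says that the mass above the cut costs about $\log\tau$ nats per unit. The second says that the mass below it tells little about $X$ at scale $h$. Both are proved in the Appendix. Both hold for all small $h$, with constants and a threshold for $h$ that do not depend on $q$.

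\begin{lemma}
\label{lem:price}
$\displaystyle(\log\tau-C)\int_{\cY}\big(q-\tau\mu(q)\big)_+\,\tilde f\,dy\le\cE(q)$.
\end{lemma}

\begin{lemma}
\label{lem:smooth}
Let $g=\min(q,\tau\mu(q))$ and $\epsilon'=\epsilon\min(\gamma,2-\gamma)/4$. For $|\delta|\le Ah$,
\[
\int_{\{x:\ x,\,x+\delta\in K\}}\Big(\sqrt{Wg(x+\delta)}-\sqrt{Wg(x)}\Big)^2dx\le Ch^{\gamma+\epsilon'}\cE(q).
\]
\end{lemma}

\subsection{Reduction to one source letter}
Given $X^n$, the observations of an agent are independent over time. Hence, as in \cite{VB,VV},
\[
\log|\mathcal U_i|\ge I(Y_i^n;U_i|X^n)\ge\sum_{k=1}^nI(Y_i(k);U_i|X^n).
\]
Fix $k$ and condition on all source letters other than $X(k)$. The messages are then outputs of independent test channels with inputs $Y_1(k),\ldots,Y_L(k)$, and $X(k)$ still has density $f$.

Call such a family of test channels, together with an estimator, a \emph{one-letter system}. Its rate is $R=\sum_iI(Y_i;U_i|X)$ and its distortion is $D=E|\hat X-X|^r$. Define
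\begin{equation}
\label{eq:Lag}
\cL_h=\theta h^{-r}D+(1-\theta)\frac{h^\gamma R}{\gamma_*\ell}.
\end{equation}
Averaging over $k$ and the conditioning shows that a lower bound on $\cL_h$ for all one-letter systems also holds for all block codes.

Let $\chi=1$ if the edges are separated, and $\chi=2$ otherwise. We will show that
\begin{equation}
\label{eq:goal}
\liminf_{h\to0}\ \inf\cL_h\ \ge\int_{K_1}\Phi_A\big(f,(1-\epsilon)\tilde c/\chi\big)\,dx ,
\end{equation}
where the infimum is over one-letter systems with any number of agents. The right side is at most $A^r$. We may therefore assume $\cL_h\le A^r$, and so $R\le Ch^{-\gamma}\ell$. All estimates below are uniform over such systems.

\subsection{Revealing the expensive observations}
Let $q_{iu}(y)=\Pr\{U_i=u\mid Y_i=y\}$. On $\cY$, set
\[
g_{iu}=\min\big(q_{iu},\tau\mu(q_{iu})\big),\qquad p_i=\sum_u(q_{iu}-g_{iu}),\qquad p=\sum_ip_i .
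\]
Given $Y_i=y\in\cY$, let $Z_i$ be the symbol $u$ with probability $g_{iu}(y)$, and the real number $y$ with probability $p_i(y)$. When $Z_i=y$, drawing $u$ with probability $(q_{iu}-g_{iu})(y)/p_i(y)$ reproduces the original channel. For $X\in K$, we may thus regard the estimate as a randomized function of $Z_1,\ldots,Z_L$. Summing Lemma~\ref{lem:price} over $i$ and $u$ gives
\begin{equation}
\label{eq:budget}
h^\gamma\int_{\cY}p\tilde f\,dy\le\frac{1+o(1)}{1-\epsilon}\cdot\frac{h^\gamma R}{\gamma_*\ell},
\qquad\text{and hence}\qquad \int_{\cY_1}p\,dy\le Ch^{-\gamma}.
\end{equation}

\subsection{Simulation from the Poisson experiment}
Fix a large integer $m$. The constants $C$ will not depend on $m$. Tile $K_1$, apart from a remainder of length $O(h)$, by blocks $B$ consisting of $m$ cells of length $Ah$. Let $E_B=\bigcup_{e\in\cM}e(B)$, which is a disjoint union for small $h$. Define a design by
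\[
\lambda^B_e(s)=h^\gamma\kappa_e(x_B)\,p\big(e(x_B+hs)\big),\qquad 0\le s\le mA .
\]
It is bounded, since $p\le L$. For $x\in B$, let $\pi_i(x)=\int_{E_B}p_iW_x\,dy$ and $\pi(x)=\sum_i\pi_i(x)$. By Proposition~\ref{prop:kernel} and \eqref{eq:budget},
\begin{equation}
\label{eq:pi}
\max_i\pi_i(x)=O(h^\gamma),\qquad \sum_B\int_B\pi(x)\,dx=O(h^\gamma)\int_{\cY_1}p\,dy=O(1).
\end{equation}

Let $J$ be a cell of $B$, and let $x=x_B+ht\in J$ be unknown. Suppose we are given the data \eqref{eq:model} for the design $\lambda^B$. We simulate $Z_1,\ldots,Z_L$ as follows.
\begin{enumerate}
\item Map each point $s$ of process $e$ to $y=e(x_B+hs)$, and assign it to agent $i$ with probability $p_i(y)/p(y)$.
\item If agent $i$ receives exactly one point, let $Z_i$ be that point.
\item Draw $x'$ uniformly from $J$. For each other agent, draw $Z_i$ independently from its law under $X=x'$, conditioned on not being a number in $E_B$.
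\end{enumerate}
Given $x'$, the total variation distance between the simulated law and the true law under $X=x$ is at most
\begin{equation}
\label{eq:tv}
o(1)\,\pi(x)+\sum_i\pi_i(x)^2+2\sqrt{S(x,x')},
\end{equation}
where
\[
S(x,x')=\sum_{i,u}\Big(\sqrt{Wg_{iu}(x)}-\sqrt{Wg_{iu}(x')}\Big)^2+\int_{\cY_1\setminus E_B}p\,\big(\sqrt{W_x}-\sqrt{W_{x'}}\big)^2dy .
\]

To see this, note that by \eqref{eq:local} the mapped points have intensity $(1+o(1))pW_x$ on $E_B$. Replacing this by $pW_x$ costs the first term of \eqref{eq:tv}. The agents then receive independent Poisson processes of intensities $p_iW_x$. Replacing each by a process with at most one point costs the second term.

After these replacements, the simulated law of $Z_i$ is correct on $E_B$. Let $Q_{i,x}$ be the restriction of the true law to the complement of $E_B$. On that complement the simulated law is $Q_{i,x'}$, rescaled to have the mass of $Q_{i,x}$. By the triangle inequality in $L^2$, rescaling at most doubles the Hellinger distance to $Q_{i,x}$. Since $\sum_iH^2(Q_{i,x},Q_{i,x'})=S(x,x')$, subadditivity gives the third term.

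We now average \eqref{eq:tv} over $x'$ and integrate over $x$. By \eqref{eq:pi}, the first two terms contribute $o(1)$. The points $x$ within $\sqrt m\,Ah$ of an end of their block have total length at most $2/\sqrt m$, and there we bound total variation by one. For all other $x$, each $y\notin E_B$ is at distance at least $\sqrt m\,Ah/C$ from the moving edges at $x$. Write $x'=x+\delta$ with $|\delta|\le Ah$. For each $\delta$, Lemma~\ref{lem:smooth}, Proposition~\ref{prop:kernel}, and \eqref{eq:budget} bound the integral of $S$ over these $x$ by
\[
Ch^{\gamma+\epsilon'}R+C(Ah)^2(\sqrt m\,Ah)^{\gamma-2}h^{-\gamma}\le o(1)+Cm^{(\gamma-2)/2}.
\]
By the Cauchy--Schwarz inequality, the integrated simulation error is at most $Cm^{(\gamma-2)/4}+o(1)$.

\subsection{Lower bound on the distortion}
For $x\in J$, projecting the estimate onto $J$ does not increase its error, and makes the rescaled loss at most $A^r$. Applying the projected estimator to the simulated data gives an estimator for \eqref{eq:model}. Its integrated risk is at least the Bayes risk of that cell. Summing over cells gives
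\[
h^{-r}D\ge\sum_B|B|\,\Big(\min_Bf\Big)\,\bar\rho(\lambda^B)-Cm^{(\gamma-2)/4}-o(1).
\]
The sets $e(B)$ cover almost every point at most $\chi$ times. Hence
\[
\chi h^\gamma\int_{\cY}p\tilde f\,dy\ge(1-o(1))\sum_B|B|\sum_e\tilde c_e(x_B)\,\bar\lambda^B_e .
\]
Insert these two bounds and \eqref{eq:budget} into \eqref{eq:Lag}. By \eqref{eq:Phi},
\[
\cL_h\ge(1-o(1))\sum_B|B|\,\Phi_A\big(f(x_B),(1-\epsilon)\tilde c(x_B)/\chi\big)-Cm^{(\gamma-2)/4}-o(1).
\]
Letting $h\to0$ and then $m\to\infty$ proves \eqref{eq:goal}.

Now let $\epsilon\to0$, $T\to\infty$, and $K\uparrow(0,1)$, so that $\tilde c_e\uparrow c_e$. Then let $A\to\infty$ and $K_1\uparrow(0,1)$. Proposition~\ref{prop:Phi} and Fatou's lemma give
\[
\liminf_{h\to0}\ \inf\cL_h\ge\int_0^1\Phi(f,c/\chi)\,dx=\chi^{-(1-\theta)}\beta^\theta .
\]
Take any positive $G$ below the right side, and define $h$ by $h^\gamma N(R)=G$. Then $h^\gamma R/(\gamma_*\ell)\to G$ as $R\to\infty$, so \eqref{eq:Lag} gives $h^{-r}D(R)\ge G-o(1)$. Consequently $\liminf N(R)^{r/\gamma}D(R)\ge G^{1/\theta}$, and therefore
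\[
\liminf_{R\to\infty}N(R)^{r/\gamma}D(R)\ge\chi^{-r/\gamma}\beta .
\]
The left side is finite by \eqref{eq:pilot}, so $\beta<\infty$. Since $\Phi>0$, also $\beta>0$. Theorem~\ref{thm:main} is proved.

\section{Evaluation of the Constant}
\label{sec:const}
This section proves Theorem~\ref{thm:const}.

\subsection{Nested supports}
For one moving edge, Proposition~\ref{prop:Phi} gives $\Phi(f,c)=(C_{\gamma,r}f)^\theta c^{1-\theta}$. If two edges move and $a'b'<0$, then $\sigma_a=\sigma_b$. The superposition of the two processes is then sufficient for $t$, because a point $s$ comes from edge $e$ with probability $\lambda_e(s)/(\lambda_a(s)+\lambda_b(s))$. So $\bar\rho$ depends only on $\lambda_a+\lambda_b$, and it is best to use the cheaper edge alone. This proves (i).

\subsection{A jump under squared error}
Let $\gamma=1$ and $r=2$, so that $\theta=1/3$. Consider one edge with $\sigma_e=1$. If $\lambda\equiv1$, the distance from $t$ to the first point is a unit exponential variable, censored at the end of $[0,mA]$. Subtract one from the first point and project onto the cell. The risk is at most $1+A^2\exp(t-mA)$, so $\bar\rho\le1+A/m$. Thus $\Phi(1,1)\le1$.

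For the reverse inequality, take any design and any cell, translated to $[0,A]$ with $A>1$. Put
\[
\Lambda(s)=\int_0^s\lambda,\qquad F_j(s)=\int_0^s(s-t)^j\exp(\Lambda(t))\,dt,\qquad \varphi=F_1/F_0 .
\]
The minimum of the first point and $A$ is sufficient for $t\in[0,A]$. Given that it equals $s$, the posterior density under the uniform prior is proportional to $\exp(\Lambda(t))$ on $[0,s]$. Its variance is $Q(s)/F_0(s)$, where $Q=F_2-F_1^2/F_0$. From $F_2'=2F_1$, $F_1'=F_0$, and $F_0'=\exp(\Lambda)$ we get $Q'=\exp(\Lambda)\varphi^2$. Integration by parts gives
\[
\rho=\int_0^A\lambda\exp(-\Lambda)\,Q\,ds+\exp(-\Lambda(A))\,Q(A)=\int_0^A\varphi^2\,ds .
\]
This is a form of the identity between variance and squared mean residual life; see \cite{Wrycza}. Next, $1/\varphi=(\log F_1)'$, $F_1(1)\ge1/2$, and $F_1(A)\le A^2\exp(\Lambda(A))/2$. Since $\varphi^2\ge3-2/\varphi$,
\[
\rho\ge3(A-1)-2\log\frac{F_1(A)}{F_1(1)}\ge3(A-1)-2\Lambda(A)-4\log A .
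\]
Summing over cells gives $\Phi_A(1,1)\ge1-(3+4\log A)/(3A)$. Hence $\Phi(1,1)=1$, which proves (ii).

\subsection{Two jumps moving in the same direction}
Using only the cheaper edge gives $\beta\le\beta_0$. For the lower bound, monotonicity and scaling reduce the claim to $\Phi(1,(1,1))\ge2^{-1/3}$.

In a cell $[0,A]$, let $\nu(t,u)=\int_t^{t+u}(\lambda_a+\lambda_b)$ and $\Lambda=\nu(0,A)$. Under each of the parameters $t$ and $t+u$, there is no point in $(t,t+u)$ with probability at least $\exp(-\nu(t,u))$. Conditioned on this event, the two laws agree. So the two error probabilities of any test between them sum to at least $\exp(-\nu(t,u))$. Following Chazan, Zakai, and Ziv \cite{CZZ}, apply this to the test $\hat t\gtrless t+u/2$ and use $E(\hat t-t)^2=\frac12\int_0^\infty u\Pr\{|\hat t-t|\ge u/2\}\,du$. This gives
\[
\rho\ge\frac12\int_0^Au\int_0^{A-u}\exp(-\nu(t,u))\,dt\,du .
\]
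For $z>0$ we have $\exp(-\nu)\ge\exp(-zu)(1+zu-\nu)$. Also $\int_0^{A-u}\nu(t,u)\,dt\le u\Lambda$. Therefore
\[
\rho\ge\frac{3A}{2z^2}-\frac{\Lambda}{z^3}-C ,
\]
with $C$ depending only on $z$. Taking $z^3=1/2$ gives $(\rho+2\Lambda)/(3A)\ge2^{-1/3}-C/A$, which proves (iii).

\section{Discussion}
\label{sec:disc}
For channels with Property~\ref{prop} and separated edges, sum rate $R$ is asymptotically worth $N(R)$ raw observations, selected according to their values. Our scheme attains this without Slepian--Wolf coding. The exponent $r/\gamma$ is set by the shape of the channel at its edges, and the source density affects only the constant.

The optimization over designs in \eqref{eq:Phi} is not a formality. For one jump under squared error a constant design is optimal, but under absolute error it is not. With $\lambda\equiv1$, the distance from $t$ to the first point has mean absolute deviation $\log2\approx0.693$ about its median. With unit masses at the integers, which bounded designs can approximate, that distance has density $(1-\mathrm e^{-1})\mathrm e^{-k}$ on $(k,k+1)$, $k\ge0$, for uniformly distributed $t$. The deviation is then about $0.686$.

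Some questions remain open. We have evaluated $C_{\gamma,r}$ only for $(\gamma,r)=(1,2)$. We conjecture that $\beta=\beta_0$ in Theorem~\ref{thm:const}(iii), which would give the limit $27/500$ in Example~\ref{ex:add}, but we have proved only the stated bounds. When the ranges of the edges overlap, one report can serve two source values, and we have not shown that the limit exists. Finally, the proofs use $\gamma<2$, and do not cover the transition to regular models at $\gamma=2$.

\begin{thebibliography}{99}
\bibitem{BZV} T. Berger, Z. Zhang, and H. Viswanathan, ``The CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~3, 1996.
\bibitem{SLK} D. Seo, S. H. Lim, and Y. Kim, ``A context-aware CEO problem,'' arXiv:2310.02537.
\bibitem{VB} H. Viswanathan and T. Berger, ``The quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~5, 1997.
\bibitem{O98} Y. Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, 1998.
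\bibitem{O05} Y. Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.
\bibitem{PTR} V. Prabhakaran, D. Tse, and K. Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.
\bibitem{EG} K. Eswaran and M. Gastpar, ``Remote source coding under Gaussian noise: Dueling roles of power and entropy power,'' arXiv:1805.06515.
\bibitem{VV} A. Vempaty and L. R. Varshney, ``The non-regular CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015; arXiv:1408.0573.
\bibitem{SV} D. Seo and L. R. Varshney, ``The CEO problem with $r$th power of difference and logarithmic distortions,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:1812.00903.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
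\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{ZSE} R. Zamir, S. Shamai, and U. Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2016.
\bibitem{BO} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021.
\bibitem{Zador} P. L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, 1982.
\bibitem{Wrycza} T. F. Wrycza, ``Variance in age at death equals average squared remaining life expectancy at death,'' \emph{Demographic Research}, vol.~30, pp.~1405--1412, 2014.
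\bibitem{CZZ} D. Chazan, M. Zakai, and J. Ziv, ``Improved lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~1, 1975.
\end{thebibliography}

\appendix
\begin{proposition}
\label{prop:Phi}
The functions $\Phi_A$ and $\Phi$ are continuous and nondecreasing in their positive arguments. Moreover, $0<\Phi<\infty$, $\Phi_A\to\Phi$ as $A\to\infty$, and
\[
\Phi(z_1f,z_2c)=z_1^\theta z_2^{1-\theta}\Phi(f,c)\qquad\text{for }z_1,z_2>0 .
\]
\end{proposition}
\begin{IEEEproof}
For finiteness, take $\lambda_e\equiv1$ on one edge, and estimate $t$ by the extreme point on the side of $t$, projected onto the cell. Letting $m\to\infty$ bounds the average risk by $\int_0^\infty rs^{r-1}\exp(-s^\gamma/\gamma)\,ds$, for every $A$. Both functions are nondecreasing and jointly homogeneous of degree one, and hence continuous.

For positivity, take $A=1$ and pair each $t$ in the first half of a cell with $t+1/2$. Let $H(t)$ be the Hellinger distance between their laws. The two risks sum to at least $4^{-r}(1-H(t))$. Since $0<\gamma<2$, the function $\sqrt{\psi(u)}-\sqrt{\psi(u-1/2)}$ is square integrable, so $\int H(t)^2dt\le Cm\sum_e\bar\lambda_e$. Thus $\bar\rho\ge4^{-r}\big(1/2-C(\sum_e\bar\lambda_e)^{1/2}\big)$, and $\Phi_1>0$.

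For convergence, take a design with $m'$ cells of length $A'$. Extend it by zero, and cover its domain by $\lceil m'A'/A\rceil$ cells of length $A$. At most $m'$ new cells fail to lie within an old cell, and each has integrated risk at most $A^{r+1}$. On the others, use the estimator of the old cell. This gives $\Phi_A\le\Phi_{A'}+\theta fA^{r+1}/A'$, so $\liminf_{A'\to\infty}\Phi_{A'}\ge\sup_A\Phi_A$.

Finally, replacing $A$ by $zA$ and $\lambda(s)$ by $z^{-\gamma}\lambda(s/z)$ dilates the experiment by $z$. It multiplies $\bar\rho$ by $z^r$ and $\bar\lambda_e$ by $z^{-\gamma}$. Hence $\Phi(z^rf,z^{-\gamma}c)=\Phi(f,c)$. Together with homogeneity, this gives the scaling law.
\end{IEEEproof}

\begin{proposition}
\label{prop:kernel}
Let $x,x+\delta$ lie in a compact interval $K\subset(0,1)$. Write $W=W_x(y)$, $W^\delta=W_{x+\delta}(y)$, and $d=\min_{e\in\cM}|y-e(x)|$. Let $\omega\ge C_0|\delta|$, where $C_0=2\max_{e\in\cM}\max_K|e'|$. Whether we integrate in $y$ with $x$ fixed or in $x$ with $y$ fixed,
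\begin{align*}
\int_{d\le\omega}(W+W^\delta)&\le C\omega^\gamma, &
\int|W-W^\delta|&\le C|\delta|^{\gamma_*},\\
\int_{d>\omega}\big(\sqrt W-\sqrt{W^\delta}\big)^2&\le C\delta^2\omega^{\gamma-2}, &
\int\big(\sqrt W-\sqrt{W^\delta}\big)^2&\le C|\delta|^\gamma .
\end{align*}
\end{proposition}
\begin{IEEEproof}
On its support, $W$ lies between $d^{\gamma-1}/C$ and $Cd^{\gamma-1}$. Each moving edge is bi-Lipschitz on $K$. So an integral of a nonnegative function of $d$, in either variable, is at most $C$ times its integral with respect to $d$. If $d\le\omega$, the corresponding distance at $x+\delta$ is at most $2\omega$. This gives the first bound.

If $d>C_0|\delta|$, then $y$ is in both supports or in neither. In the former case, Property~\ref{prop}(a) gives $|\log(W^\delta/W)|\le C|\delta|(1+|\gamma-1|/d)$, which is bounded. Hence
\[
|W-W^\delta|\le C|\delta|\,(d^{\gamma-1}+|\gamma-1|d^{\gamma-2}),\qquad
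\big(\sqrt W-\sqrt{W^\delta}\big)^2\le C\delta^2d^{\gamma-3}.
\]
Integrate these, and use the first bound on $\{d\le C_0|\delta|\}$.
\end{IEEEproof}

\begin{proposition}
\label{prop:poincare}
In the notation of Sec.~\ref{sec:converse}, $\int_{\cY}\big(\sqrt q-\sqrt{\mu(q)}\big)^2dy\le C\,\cE(q)$.
\end{proposition}
\begin{IEEEproof}
Each $y\in\cY$ has a relatively open interval neighborhood $I$, and an associated interval $J\subset(0,1)$, such that $f(x)W_x(y')\ge1/C$ on $J\times I$. To find them, take $x$ with $y\in I_x$, and move $x$ slightly if $y$ lies on a moving edge. Since $\phi(s,t)\ge(\sqrt s-\sqrt t)^2$, some $x\in J$ gives a constant $z_I=\sqrt{Wq(x)}$ with $\int_I(\sqrt q-z_I)^2dy\le C\cE(q)$.

Cover $\cY$ by finitely many such intervals. The constants of overlapping intervals differ by at most $C\sqrt{\cE(q)}$, and $\cY$ is connected. So a single $z\ge0$ satisfies $\int_{\cY}(\sqrt q-z)^2dy\le C\cE(q)$. The triangle inequality gives $|\sqrt{\mu(q)}-z|\le|\cY|^{-1/2}\|\sqrt q-z\|_{L^2(\cY)}$, and the result follows.
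\end{IEEEproof}

Both lemmas are homogeneous in $q$, and trivial if $\mu(q)=0$. In their proofs we therefore take $\mu(q)=1$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:price}]
For $x\in K$, let $P_x$ be the measure with density $\min(W_x,T)$. Its mass is at least $2c_1$, for some $c_1>0$ independent of $x$. Put $C_1=T|\cY|/c_1$, and assume $\tau>2C_1$. Define
\[
S=\{y\in\cY:q>\tau\},\qquad S'=\{y\in\cY:q\le C_1\}.
\]
Markov's inequality gives $P_x(S')\ge c_1$ and $P_x(S)\le c_1C_1/\tau$. Let $\tau'=\tau/(2C_1)$ and $z=\tau'P_x(S)/P_x(S')\le1/2$. Let $v$ equal $1+\tau'$ on $S$, $1-z$ on $S'$, and $1$ elsewhere. Then $\int(v-1)\,dP_x=0$.

We use $\phi\ge0$, the inequality $\phi(s,t)\ge s\log v-t(v-1)$, and $\log(1-z)\ge-2z$. They give
\begin{align*}
\int W_x\,\phi\big(q,Wq(x)\big)\,dy\ge\int q\log v\,dP_x
&\ge\log\tau'\int_Sq\,dP_x-2zC_1P_x(S')\\
&=\log\tau'\int_Sq\,dP_x-\tau P_x(S)\ \ge\ (\log\tau'-1)\int_Sq\,dP_x .
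\end{align*}
Multiply by $f(x)$ and integrate over $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:smooth}]
Use the notation of Proposition~\ref{prop:kernel}, and write
\[
G=Wg(x),\qquad G^\delta=Wg(x+\delta),\qquad \Delta=G^\delta-G=\int(W^\delta-W)(g-1)\,dy .
\]
Let $\cV=\int_{\cY}(\sqrt g-1)^2dy$. Truncation at $\tau\ge1$ moves $q$ closer to $1$, so $\cV\le C\cE(q)$ by Proposition~\ref{prop:poincare}. It suffices to bound the integral in the lemma by $Ch^{\gamma+\epsilon'}\cV$. We record two facts.

First, by Proposition~\ref{prop:kernel} and the Schur test, the integral operator with kernel $W^\delta-W$ has $L^2$ norm at most $Ch^{\gamma_*}$.

Second, there is $v_0>0$ such that $\cV\le v_0$ implies $G\ge1/C$ and $\int_{I_x}g\ge1/C$ for all $x\in K$. Indeed, on the middle third $I$ of $I_x$ we have $W\ge1/C$ and $\|\sqrt g\|_{L^2(I)}\ge|I|^{1/2}-\cV^{1/2}$.

Put $\eta=h^{\epsilon\gamma_*/4}$. Call $x$ \emph{light} if $\int_{I_x\cup I_{x+\delta}}g\le\eta$, and \emph{heavy} otherwise.

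\emph{Light points.} For small $h$, light points exist only if $\cV>v_0$. Each set $I_x\cup I_{x+\delta}$ is an interval of length at least $1/C$, so it contains a point of a fixed finite grid. Consider the intervals that belong to light points and contain a given grid point. Any finite union of them is covered by two of them, so their union has $g$-mass at most $2\eta$. Hence the union $\mathcal O$ over all light points has $g$-mass at most $C\eta$. By the triangle inequality in $L^2(g\,dy)$,
\[
\big(\sqrt{G^\delta}-\sqrt G\big)^2\le\int_{\mathcal O}g\,\big(\sqrt{W^\delta}-\sqrt W\big)^2dy
\]
at each light point. By Proposition~\ref{prop:kernel}, the light points contribute at most $C\eta h^\gamma\le Ch^{\gamma+\epsilon'}\cV$.

At heavy points we use $(\sqrt{G^\delta}-\sqrt G)^2\le\Delta^2/(G+G^\delta)$.

\emph{Heavy points, $\gamma\le1$.} The density $W$ is bounded below on its support, so $G+G^\delta\ge\eta/C$. Also $(g-1)^2\le4\tau(\sqrt g-1)^2$. By the operator bound, the contribution is at most
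\[
C\eta^{-1}h^{2\gamma}\tau\cV=Ch^{\gamma+3\epsilon\gamma/4}\cV .
\]

\emph{Heavy points, $\gamma>1$.} One of the two supports has $g$-mass at least $\eta/2$. Since $g\le\tau$, at most $\eta/4$ of this mass lies within $\eta/(8\tau)$ of its endpoints. Thus
\begin{equation}
\label{eq:heavy}
G+G^\delta\ge\eta(\eta/\tau)^{\gamma-1}/C .
\end{equation}
Let $0\le g_0\le g$, $\Delta_0=\int(W^\delta-W)g_0\,dy$, and $\omega=h^{1-\epsilon/2}$. For any measurable set $F$, the Cauchy--Schwarz inequality gives
\[
\left(\int_F(W^\delta-W)g_0\,dy\right)^2\le2\int_F(W+W^\delta)g\,dy\ \int_F\big(\sqrt{W^\delta}-\sqrt W\big)^2g_0\,dy .
\]
The first integral on the right is at most $C\tau\omega^\gamma$ for $F=\{d\le\omega\}$, and at most $G+G^\delta$ for $F=\{d>\omega\}$. Note that $\tau\omega/\eta=h^{\epsilon/4}$. Using \eqref{eq:heavy} and Proposition~\ref{prop:kernel}, we obtain
\begin{equation}
\label{eq:g0}
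\int_{\text{heavy}}\frac{\Delta_0^2}{G+G^\delta}\,dx
\le C\Big[(\tau\omega/\eta)^\gamma h^\gamma+h^2\omega^{\gamma-2}\Big]\int_{\cY}g_0\,dy
\le Ch^{\gamma+\epsilon'}\int_{\cY}g_0\,dy .
\end{equation}
If $\cV>v_0$, take $g_0=g$. Then $\Delta_0=\Delta$ and $\int_{\cY}g_0\le|\cY|\le C\cV$, so \eqref{eq:g0} is the required bound.

If $\cV\le v_0$, take $g_0=(g-2)_+\le C(\sqrt g-1)^2$, so that again $\int_{\cY}g_0\le C\cV$. The remainder is
\[
\Delta-\Delta_0=\int(W^\delta-W)\big(\min(g,2)-1\big)\,dy ,
\]
and $|\min(g,2)-1|\le3|\sqrt g-1|$. The operator bound gives $\int(\Delta-\Delta_0)^2dx\le Ch^2\cV$. Since $G\ge1/C$ in this case, and $2\ge\gamma+\epsilon'$, combining this with \eqref{eq:g0} completes the proof.
\end{IEEEproof}
\end{document}
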